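# GLOBAL AND LOCAL MAXIMA OF FREQUENCY-DOMAIN CONTRASTS FOR CONVOLUTIVE MIXTURES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper studies the trispectral criteria of Pesquet, Chen and Petropulu for separating square convolutive mixtures of independent white sources, which may be temporally dependent. The criteria are computed from exact statistics and maximized over all stable paraunitary filters. We give a necessary and sufficient condition for them to be contrasts. When the trispectra couple the frequencies well enough, we bound the residual crosstalk by the contrast deficit, with a constant that is optimal for i.i.d. sources. Under a hypothesis weaker than the original one, we show that every local maximizer for the energy norm separates the sources. This fails for the uniform and $\ell^1$ norms: we construct a counterexample with eight sources which satisfies the original hypothesis.

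## 1. INTRODUCTION

Sensors in communications, acoustics or geophysics often record filtered sums of independent signals. A standard way of recovering these signals is to whiten the data and then maximize a contrast over paraunitary filters [4, 5]. Pesquet, Chen and Petropulu [1] built such contrasts for temporally dependent sources by integrating a criterion of the JADE type [3] over frequency. Their main result is that the global maximizers separate the sources if, for all sources but one, a two-dimensional slice of the trispectrum is nonzero almost everywhere. Castella, Pesquet and Petropulu [2] extended it to a larger family of frequency- and time-domain contrasts.

These results give sufficient conditions and concern exact global maximizers. More is known about two related problems. For the extraction of one source at a time, kurtosis criteria have been analyzed in [6, 7], and quadratic criteria based on reference signals are available [8]. For the entrywise $\ell^4$ norm on the orthogonal group, which corresponds to real instantaneous mixtures with equal kurtoses, near-maximizers are close to signed permutations [9]. Boumal [10] and Jin [11] proved that all its local maximizers are global.

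We strengthen the theorem of [1] in three ways, for the same criteria and any number of sources.

- Its hypothesis is replaced by a necessary and sufficient one (Proposition 1).
- Its conclusion is made quantitative. For bounded trispectra and slice criteria, in particular, we determine exactly when the crosstalk is at most proportional to the contrast deficit (Proposition 2).
- Under an intermediate hypothesis, global maximizers are replaced by local maximizers for any $L^p$ norm with $p<\infty$ (Proposition 3).

The restriction $p<\infty$ cannot be removed (Proposition 4). Thus the property proved in [10, 11] carries over to convolutive mixtures of dependent sources for some norms and not for others. We are not aware of earlier results of these kinds for the criteria of [1, 2].

Section 2 fixes the model. Section 3 rewrites the criteria as quadratic forms on doubly stochastic matrices. The main results and some specific cases are in Section 4, and the counterexample is built in Section 5.

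## 2. PROBLEM STATEMENT

We observe $N\ge2$ mixtures of $N$ complex sources,
$$\mathbf x(n)=\sum_k \mathbf h(n-k)\mathbf s(k)+\mathbf b(n),$$
under the assumptions of [1]:

**A1.** The sources are mutually independent, stationary, centered and white, with unit variance. Source $j$ has a trispectrum $\Gamma_j(\omega_1,\omega_2,\omega_3)$, the Fourier transform of $\mathrm{Cum}[s_j(n),s_j^*(n+\tau_1),s_j(n+\tau_2),s_j^*(n+\tau_3)]$.

**A2.** The filter $\mathbf h$ is stable, i.e. absolutely summable.

**A3.** Its frequency response $H(\omega)$ is invertible at every frequency.

**A4.** The noise is stationary, centered, Gaussian and independent of the sources, and its spectrum is known.

Frequencies lie on the circle $\mathbb T$, whose measure $|\cdot|$ is normalized to one. Arcs are open and nonempty. Matrices carry the Frobenius norm and inner product.

Let $\mathcal S$ be the group of stable paraunitary filters. Their frequency responses are continuous. Whitening by $(HH^H)^{-1/2}$, which is stable by the Wiener–Lévy theorem, leaves an unknown $W\in\mathcal S$. As its estimate $\widehat W$ ranges over $\mathcal S$, so does the global filter $U=\widehat W^HW$. As in [1], $U$ is a *type-II solution* if it is a constant permutation matrix times a diagonal all-pass filter. A *type-II contrast* is a criterion whose global maximizers are exactly these solutions.

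For a unitary matrix $V$, the matrix $P(V)=(|V_{ij}|^2)$ is doubly stochastic. A *profile* is a measurable map $Q$ from $\mathbb T$ to the doubly stochastic matrices. It is a *permutation profile* if its values are permutation matrices. The profile of $U$ is $P_U(\omega)=P(U(\omega))$. The *crosstalk* is
$$E(Q)=\min_\sigma\sum_j\int\big(1-Q_{\sigma(j)j}(\omega)\big)\,d\omega,$$
where $\sigma$ ranges over permutations. Thus $E(P_U)$ is the total power that the sources leak into outputs not assigned to them. It vanishes iff $U$ is a type-II solution.

Local maximizers will refer to the $L^p$ norm of the frequency response, to its uniform norm, or to the $\ell^1$ norm of the impulse response. The case $p=2$ is the energy norm. A local maximizer for one norm in this list is also one for the later norms.

## 3. THE JOINT DIAGONALIZATION CRITERION

Put $\omega=-\omega_1$ and $\omega'=-\omega_1-\omega_2-\omega_3$, and let $w_j$ be column $j$ of $W$. By [1, Eq. (7)], the cross-trispectrum matrices of the whitened data are
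$$C_{l_1l_2}=\sum_j\Gamma_j(\omega_1,\omega_2,\omega_3)\,W_{l_1j}(\omega_2)W^*_{l_2j}(-\omega_3)\,w_j(\omega')w_j(\omega)^H.\tag{1}$$
Let $\mathcal I(\omega_1,\omega_2,\omega_3)=\sum_{i,l_1,l_2}|(\widehat W(\omega')^HC_{l_1l_2}\widehat W(\omega))_{ii}|^2$. We consider
$$\mathcal J=\iint\!\!\int\mathcal I\Big(\omega_1,\frac{\nu+\alpha}2,\frac{\nu-\alpha}2\Big)\lambda_{\omega_1,\nu}(d\alpha)\,d\omega_1\,d\nu,\tag{2}$$
where $\omega_1,\nu\in[0,2\pi)$ and $(\lambda_{\omega_1,\nu})$ is a measurable family of finite positive measures on $[-2\pi,2\pi)$. Unit point masses at $\alpha_{\omega_1,\nu}$ give the *slice criterion* $\bar{\mathcal I}$ of [1], up to normalization. Restrictions of Lebesgue measure give the second criterion $\mathcal I_{\mathcal E}$ of [1].

With $\omega'=\omega-\nu$, define
$$k_j(\omega,\omega')=\int\Big|\Gamma_j\Big(\omega_1,\frac{\nu+\alpha}2,\frac{\nu-\alpha}2\Big)\Big|^2\lambda_{\omega_1,\nu}(d\alpha),$$
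$$K_j(\omega,\omega')=\frac{k_j(\omega,\omega')+k_j(\omega',\omega)}2,\qquad d_j(\omega)=\int K_j(\omega,\omega')\,d\omega'.$$
We assume throughout that $\mathcal J_{\max}=\sum_j\iint K_j$ is finite. The next formula is the integrated form of [1, Lemma 1], whose proof is omitted there.

**Lemma 1** *The criterion (2) equals $\mathcal J(P_U)$, where, for a profile $Q$ with columns $Q_j$,*
$$\mathcal J(Q)=\sum_j\iint K_j(\omega,\omega')\,\langle Q_j(\omega),Q_j(\omega')\rangle\,d\omega\,d\omega'.\tag{3}$$
*One may replace $K_j$ by $k_j$ in this formula.*

*Proof.* The $N$ arrays $(W_{l_1j}(\omega_2)W^*_{l_2j}(-\omega_3))_{l_1,l_2}$ are orthonormal. Hence (1) gives $\mathcal I=\sum_{i,j}|\Gamma_j|^2|U_{ij}(\omega)|^2|U_{ij}(\omega')|^2$. Integrate and symmetrize. □

The *deficit* is therefore
$$\Delta(Q)=\mathcal J_{\max}-\mathcal J(Q)=\sum_j\iint K_j\,\big(1-\langle Q_j(\omega),Q_j(\omega')\rangle\big)\ge0.\tag{4}$$
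The inner product equals one iff both columns are the same coordinate vector.

For $N\ge3$, not every doubly stochastic matrix has the form $P(V)$. Rapid switching, the classical device of relaxed control [13], removes this constraint.

**Lemma 2** *The functions $\mathcal J$ and $E$ are continuous on profiles for weak convergence in $L^2$. Let $U\in\mathcal S$, let $I$ be an arc or the whole circle, and let $Q$ be a profile equal to $P_U$ outside $I$. Then $Q$ is a weak limit of profiles of filters in $\mathcal S$ which equal $U$ outside $I$. Every profile is also a weak limit of permutation profiles.*

*Proof.* The crosstalk is a minimum of finitely many continuous affine functions. For $\mathcal J$, approximate $K_j$ in $L^1$ by finite sums of products of bounded functions, and use $0\le Q_{ij}\le1$.

Cut $I$ into $n$ equal arcs. By Birkhoff's theorem, the mean of $Q$ on each arc is a convex combination of permutation matrices. Subdivide the arc in the corresponding proportions and place these matrices on the pieces. The resulting profiles $Q^n$ converge weakly to $Q$. With $I=\mathbb T$, this proves the last assertion.

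On $I$, approximate $U^HQ^n$ in $L^2$ by a unitary step function, and extend it by the identity. The unitary group is connected, so each jump can be replaced by a smooth transition on a very short subarc of $I$. This gives smooth $T\in\mathcal S$, equal to the identity outside $I$, with $P_{UT}$ arbitrarily close to $Q^n$ in $L^2$. □

In particular, an inequality $\Delta\ge hE$ holds on $\mathcal S$ iff it holds for all profiles, and iff it holds for all permutation profiles.

## 4. CONTRAST PROPERTIES

Assumptions A5 and A5' of [1] both take the first form below. We introduce two others.

**A5.** At least $N-1$ of the kernels $k_j$ are positive almost everywhere.

**B1.** For every arc $I$, at most one source has $\iint_{I\times\mathbb T}K_j=0$.

**B2.** For every arc $I$, at most one source has $\iint_{I\times I}K_j=0$.

Clearly A5 ⇒ B2 ⇒ B1. In B1 and B2 the exceptional source may depend on the arc, and the kernels may vanish on most of $\mathbb T^2$. For instance, B2 holds if they are positive on an arbitrarily thin strip around the diagonal.

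### 4.1. Main results

**Proposition 1** *Under A1–A4, $\mathcal J$ is a type-II contrast on $\mathcal S$ if and only if B1 holds.*

*Proof.* Type-II solutions have zero deficit. Suppose that $U\in\mathcal S$ has zero deficit and is not one of them. A continuous permutation profile is constant, so $P_U(\omega_0)$ is not a permutation matrix for some $\omega_0$. At least two of its columns, say $j$ and $k$, are then not coordinate vectors. This remains true on an arc $I$. By (4), $K_j$ and $K_k$ vanish almost everywhere on $I\times\mathbb T$, so B1 fails.

Conversely, suppose that $K_j$ and $K_k$ vanish almost everywhere on $I\times\mathbb T$, and hence on $\mathbb T\times I$. Let $U(\omega)$ be the rotation in the plane $(j,k)$ by a smooth angle which is supported in $I$ and takes the value $\pi/4$. Then $U\in\mathcal S$ has zero deficit and is not a type-II solution. □

To treat approximate maximizers, we measure how strongly source $j$ ties each set of frequencies to its complement. Its sparsest-cut constant is
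$$\phi_j=\inf_{0<|S|<1}\frac1{|S|(1-|S|)}\iint_{S\times S^c}K_j\ \ge\ \operatorname{ess\,inf}K_j .$$

**Proposition 2** *Assume A1–A4.*

*(i) Every $U\in\mathcal S$ satisfies*
$$\Delta(P_U)\ge\tfrac12\min_{j\ne k}(\phi_j+\phi_k)\;E(P_U).\tag{5}$$

*(ii) Suppose that the kernels are bounded. There is $h>0$ such that $\Delta\ge hE$ on $\mathcal S$ if and only if both of the following hold:*

*(a) $d_*=\min_{j\ne k}\operatorname{ess\,inf}(d_j+d_k)$ is positive;*

*(b) if a measurable family of permutations satisfies $\sigma_\omega(j)=\sigma_{\omega'}(j)$ almost everywhere on $\{K_j>0\}$ for every $j$, then it is almost everywhere constant.*

Condition (b) depends only on the supports of the kernels. It follows from A5.

*Proof.* For a doubly stochastic $M$ and numbers $c_j\ge0$,
$$\sum_jc_j(1-M_{jj})\ge\tfrac12\min_{j\ne k}(c_j+c_k)\sum_j(1-M_{jj}).\tag{6}$$
Indeed, $1-M_{jj}=\sum_{k\ne j}M_{jk}\le\sum_{k\ne j}(1-M_{kk})$, so the smallest $c_j$ carries at most half of the total weight.

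(i) By Lemma 2 it suffices to treat a permutation profile $Q$. Let $S_{ij}=\{Q_{ij}=1\}$ and $M_{ij}=|S_{ij}|$. Then
$$\Delta(Q)=\sum_{i,j}\iint_{S_{ij}\times S_{ij}^c}K_j\ge\sum_j\phi_j\Big(1-\sum_iM_{ij}^2\Big).$$
We use a weighted form of the Marcus–Ree inequality [12]. The linear function $Y\mapsto\sum_{i,j}\phi_jM_{ij}Y_{ij}$ attains its maximum over doubly stochastic matrices at a permutation $\sigma$. Comparing with $Y=M$ gives $\sum_{i,j}\phi_jM_{ij}^2\le\sum_j\phi_jM_{\sigma(j)j}$. Hence $\Delta(Q)\ge\sum_j\phi_j(1-M_{\sigma(j)j})$. Reorder the rows and apply (6).

(ii) Suppose that $\Delta\ge hE$ on $\mathcal S$, and hence for all profiles. A family as in (b) has zero deficit, so it is constant. Next, let $d_j+d_k\le\epsilon$ on a set $S$ with $0<|S|\le1/2$. The profile which exchanges $j$ and $k$ on $S$ has $\Delta\le2\epsilon|S|$ and $E=2|S|$. Thus $d_*\ge h$.

Conversely, assume (a) and (b), and suppose that there are profiles with $E(Q^n)>0$ and $\Delta(Q^n)/E(Q^n)\to0$. Since $E\le N$, a subsequence converges weakly to a profile $Q$ with zero deficit.

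By Birkhoff's theorem, the sets $S_\sigma=\{\omega:Q_{\sigma(j)j}(\omega)>0\text{ for all }j\}$ cover $\mathbb T$. By (4), every measurable selection $\sigma_\omega$ with $\omega\in S_{\sigma_\omega}$ satisfies the premise of (b). If two of these sets had positive measure, a nonconstant selection would exist. So only one has, and $Q$ is a constant permutation matrix. Reordering the rows, we take it to be the identity.

Put $u_j=1-Q^n_{jj}$ and $e_j=\int u_j$, so that $e_j\to0$. We have
$$1-\langle Q^n_j(\omega),Q^n_j(\omega')\rangle\ge u_j(\omega)+u_j(\omega')-2u_j(\omega)u_j(\omega').$$
Integrating, and applying (6) at each frequency, we obtain
$$\Delta(Q^n)\ge2\sum_j\int d_ju_j-2\sum_j\|K_j\|_\infty e_j^2\ge(d_*-o(1))\sum_je_j .$$
Since $E(Q^n)\le\sum_je_j$, this is a contradiction. □

We turn to local maximizers.

**Proposition 3** *Assume A1–A4 and B2. If $U\in\mathcal S$ is not a type-II solution, then $\mathcal J$ can be strictly increased within $\mathcal S$ by changing $U$ only on an arbitrarily short arc. Consequently, for $1\le p<\infty$, the local maximizers of $\mathcal J$ on $\mathcal S$ for the $L^p$ norm are exactly the type-II solutions.*

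*Proof.* For some $\omega_0$, the matrix $P_U(\omega_0)$ is not a permutation. By Birkhoff's theorem there is $Y\ne0$ such that both matrices $P_U(\omega_0)\pm2Y$ are doubly stochastic. By continuity, $Q^\pm=P_U\pm Y\mathbf 1_I$ are profiles for every short enough arc $I$ around $\omega_0$.

The rows of $Y$ sum to zero, so at least two columns $Y_j$ are nonzero. By (3) and B2,
$$\mathcal J(Q^+)+\mathcal J(Q^-)-2\mathcal J(P_U)=2\sum_j\|Y_j\|^2\iint_{I\times I}K_j>0 .$$
One of $Q^\pm$ is thus strictly better than $P_U$. Lemma 2 gives a strictly better $U'\in\mathcal S$ which equals $U$ outside $I$. Finally, $\|U'-U\|_p\le2\sqrt N\,|I|^{1/p}$. □

The range of $p$ is the largest possible, even under the hypothesis of [1].

**Proposition 4** *For $N=8$, there are sources satisfying A1, with smooth and everywhere positive trispectra, and a slice criterion with the following property. Some $U^\star\in\mathcal S$ which is not a type-II solution is a local maximizer for the uniform norm, and hence for the $\ell^1$ norm.*

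The proof is given in Section 5.

### 4.2. Specific cases

#### 4.2.1. i.i.d. sources

If the sources are i.i.d. with kurtoses $\kappa_j$, every slice criterion has $K_j=\phi_j=\kappa_j^2$. Then (5) reads
$$\Delta\ge\tfrac12\min_{j\ne k}(\kappa_j^2+\kappa_k^2)\,E .$$
A constant rotation by $\pi/4$ of the two sources attaining the minimum gives equality, with $E=1$. The constant is therefore optimal for every $N$ and every choice of kurtoses.

#### 4.2.2. Two sources

Let $N=2$, $P=P_U$ and $q=2P_{11}-1$. Then
$$\mathcal J=\tfrac12\iint(K_1+K_2)\big(1+q(\omega)q(\omega')\big).$$
In this case, under B2, even the local maximizers for the $\ell^1$ norm are type-II solutions. To see this, multiply the diagonal entries of $U$ by $(1+tP_{12})^{1/2}$ and the other two by $(1-tP_{11})^{1/2}$. For small real $t$, the binomial series shows that this is an $\ell^1$-continuous curve in $\mathcal S$. It changes $q$ into $q+2tP_{11}P_{12}$. If $U$ is not a type-II solution, then $P_{11}P_{12}>0$ on an arc, and B2 makes $\mathcal J$ strictly convex in $t$.

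Two examples, both realizable by Lemma 3 below, show the limits of Proposition 3.

First, B2 cannot be replaced by B1. Take two opposite quarter circles $I_\pm$, let $I_0$ be the rest of $\mathbb T$, and let $m_\pm,m_0$ be the integrals of $q$ on these sets. The kernels
$$k_1=k_2=3\cdot\mathbf 1_{I_+^2\cup I_-^2}+\mathbf 1_{I_0\times I_0^c}$$
satisfy B1 and give $\mathcal J=\text{const}+3(m_+^2+m_-^2)+m_0(m_++m_-)$. Start from a smooth filter with $q=\pm1$ on $I_\pm$. Moving to $m_+=\frac14-a$ and $m_-=-\frac14+b$, where $a,b\ge0$, changes $\mathcal J$ by at most $3(a^2+b^2)-(a+b)$. This filter is therefore a spurious local maximizer for the energy norm.

Second, Proposition 3 does not imply that ascent succeeds. Let $I_\pm$ now be complementary half circles and $k_1=k_2=1+\mathbf 1_{I_+^2\cup I_-^2}$. Then $\mathcal J=\text{const}+(m_++m_-)^2+m_+^2+m_-^2$. This has a strict local maximum at the corner $(\frac12,-\frac12)$ of the square $|m_\pm|\le\frac12$. No stable filter attains the corner, but a continuous ascent started close enough to it stays near it.

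#### 4.2.3. Global maximization by a linear problem

Under A5, such traps can be avoided by adapting the commutant method of simultaneous block-diagonalization [14]. For a bounded Hermitian matrix function $Z(\omega)$, let $\mathcal Q(Z)$ be the integral (2) with $\mathcal I$ replaced by
$$\sum_{l_1,l_2}\|Z(\omega')C_{l_1l_2}-C_{l_1l_2}Z(\omega)\|^2 .$$
This is a nonnegative quadratic form computed from the same data as $\mathcal J$.

**Proposition 5** *Under A1–A5, the functions $Z$ with zero trace and $\mathcal Q(Z)=0$ are, almost everywhere, exactly the functions $W(\omega)\operatorname{diag}(z)W(\omega)^H$ with $z\in\mathbb R^N$ and $\sum_jz_j=0$.*

*Proof.* Put $\widetilde Z=W^HZW$, and let $\mathbf e_j$ be the coordinate vectors. As in Lemma 1,
$$\mathcal Q(Z)=\sum_j\iint k_j\,\|\widetilde Z(\omega')\mathbf e_j\mathbf e_j^T-\mathbf e_j\mathbf e_j^T\widetilde Z(\omega)\|^2 .$$
If this vanishes and $k_j>0$ almost everywhere, then $\widetilde Z(\omega)\mathbf e_j=z_j\mathbf e_j$ with $z_j$ constant. This holds for $N-1$ indices, so the Hermitian matrix $\widetilde Z$ is diagonal. The trace condition makes its last entry constant. The converse is clear. □

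Almost every element of this null space has distinct eigenvalues. Its eigenvectors, sorted by eigenvalue, are the columns of $W$ up to phases, in the same order at almost every frequency.

## 5. A SPURIOUS LOCAL MAXIMUM

We prove Proposition 4. We first build a loop of unitary matrices, each of which locally maximizes a linear function of $P$. Along the loop, every entry has modulus one on some arc. The kernels then use these arcs to produce the required linear function at all other frequencies.

### 5.1. Sources with prescribed kernels

**Lemma 3** *Let $\epsilon\ge0$ and let $g_1,\dots,g_N$ be bounded nonnegative Borel functions on $\mathbb T^2$. Suppose that they are all equal, or that at most one is nonzero at each point. Then there are sources satisfying A1, with smooth trispectra $\Gamma_j\ge\sqrt\epsilon$, and a slice criterion for which $k_j=\epsilon+g_j$.*

*Proof.* Take real symbols with a random carrier offset,
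$$s_j(n)=e^{\imath(\Theta_j-n\Xi_j/2)}\zeta_j(n).$$
All the variables are independent. The $\zeta_j(n)$ are real, centered and identically distributed, with unit variance and fourth cumulant $\sqrt\epsilon$. The phase $\Theta_j$ is uniform, and $\Xi_j\in[0,2\pi)$ has a smooth density $\rho_j$ on $\mathbb T$.

Two of the three pairings in the fourth moment cancel against the covariance terms, and $\mathsf E[s_j(n)s_j(m)]=0$. The cumulant is thus
$$\sqrt\epsilon\,\delta_{\tau_1}\delta_{\tau_2}\delta_{\tau_3}+\delta_{\tau_2}\delta_{\tau_1-\tau_3}\,\mathsf E\,e^{\imath\tau_1\Xi_j},$$
so that $\Gamma_j=\sqrt\epsilon+\rho_j(\omega_1+\omega_3)$.

Choose the $\rho_j$ all equal in the first case, and with disjoint supports in the second. Let them vanish at $0$ and have large enough maxima. By the intermediate value theorem, for each $(\omega,\omega')$ there is a least $\xi\in[0,2\pi)$ such that $\rho_j(\xi)=(\epsilon+g_j(\omega,\omega'))^{1/2}-\sqrt\epsilon$ for all $j$. This $\xi$ is a Borel function. Choose $\alpha\in[-2\pi,2\pi)$ so that $\omega_1+(\nu-\alpha)/2=\xi$ modulo $2\pi$. □

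### 5.2. A rigid orthogonal matrix

Let $B$ be the circulant matrix with first row $\frac12(-1,1,1,0,1,0,0)$. This is the classical weighing matrix of order 7 and weight 4, scaled to be orthogonal. Its indices $1,\dots,7$ are read modulo 7. Let $\mathcal T$ be the space of matrices $\imath(D+BD'B^T)$ with $D,D'$ real and diagonal. The following linearization is in the spirit of the defect of a unitary matrix [15].

**Lemma 4** *If $X'$ is skew-Hermitian and $X'B$ vanishes wherever $B$ does, then $X'\in\mathcal T$.*

*Proof.* Write $(X'B)_{k,k+t}=B_{k,k+t}\,(a_t(k)+\imath c_t(k))$ for $t\in\{0,1,2,4\}$. For $t\in\{1,2,4\}$, rows $k$ and $k+t$ overlap exactly in columns $k+t$ and $k+2t$. These two columns overlap exactly in those two rows. Linearizing the orthogonality of the rows, and then of the columns, gives
$$a_t(k)+a_0(k+t)=a_{2t}(k)+a_t(k+t),\qquad c_t(k)-c_0(k+t)=c_{2t}(k)-c_t(k+t),$$
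$$a_t(k)+a_{2t}(k)=a_0(k+t)+a_t(k+t).$$
Hence $a_t(k)=a_t(k+t)$ and $a_0(k+t)=a_{2t}(k)$. All the $a_t(k)$ are therefore equal. Preservation of the row norms makes them zero.

Put $\tilde c_t(k)=c_t(k)-c_0(k+t)$. Then $\tilde c_{2t}(k)=\tilde c_t(k)+\tilde c_t(k+t)$. Applying this for $t=1,2,4$ and using $8\equiv1$ gives $\tilde c_1(k)=\sum_{m=0}^7\tilde c_1(k+m)$. So $\tilde c_1$ has zero sum, and $\tilde c_1(k)=\psi(k+1)-\psi(k)$ for some $\psi$. It follows that $c_t(k)=(c_0+\psi)(k+t)-\psi(k)$ for all four values of $t$. This is a row term plus a column term, as claimed. □

### 5.3. An exposed path

Call a Lipschitz path $V(t)$ of unitary matrices *exposed* if there are $c,\delta>0$ and a bounded measurable real matrix function $A(t)$ such that
$$\langle A(t),P(U)-P(V(t))\rangle\le-c\,\|P(U)-P(V(t))\|^2\tag{7}$$
for all $t$ and all unitary $U$ with $\|U-V(t)\|\le\delta$. This property survives pauses, reversal, finite concatenation, transposition, and multiplication by signed permutation matrices.

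Add an extra index $0$ and put $V_0=1\oplus B$. Let $R(\theta)$ be the rotation in the plane $(0,1)$ with $R(\theta)\mathbf e_0=\cos\theta\,\mathbf e_0+\sin\theta\,\mathbf e_1$. Along $R(\theta)V_0$ the matrix $P$ moves on a straight line, so this path is not exposed. We bend it slightly.

**Lemma 5** *There is an exposed path from $V_0$ to $R(\pi/2)V_0$.*

*Proof. Step 1: coordinates.* Let $\mathcal Z'$ be a real-linear complement of $\mathcal T$ in the skew-Hermitian $7\times7$ matrices. Let $\mathcal Z$ consist of the matrices
$$X=\begin{pmatrix}0&-y^H\\y&X'\end{pmatrix},\qquad y\in\mathbb C^7,\quad y_1=0,\quad X'\in\mathcal Z',$$
and put $V(\theta,X)=R(\theta)e^XV_0$. We claim that for each $r>0$ there is $\delta>0$ with the following property. Every unitary $U$ within $2\delta$ of the curve $R(\cdot)V_0$ satisfies
$$P(U)=P(V(\theta,X))\quad\text{for some }\theta\text{ and some }X\in\mathcal Z\text{ with }\|X\|\le r.\tag{8}$$

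Let $G$ range over the block-diagonal unitary matrices with one $2\times2$ block on $\{0,1\}$ and six scalar blocks. Let $D$ range over the diagonal unitary matrices. By the choice of $\mathcal Z$, the map $(G,X,D)\mapsto Ge^XV_0D$ has a surjective differential at $(\mathrm{Id},0,\mathrm{Id})$. Since $R(\cdot)$ can be absorbed in $G$, the matrix $U$ has this form with $\|X\|\le r$.

Now write $G=D_1R(\theta)D_2$, with $D_1$ diagonal unitary and $D_2=\operatorname{diag}(e^{\imath\varphi},1,\dots,1)$. The matrix $D_2$ commutes with $V_0$, and conjugating $X$ by it only multiplies $y$ by a phase. This proves (8).

*Step 2: a linear function of $P$.* Let $F$ consist of the positions $(k,l)$ with $k,l\ge1$ and $B_{kl}=0$, together with the positions $(0,l)$ with $l\ge1$ and $B_{1l}=0$. For $\Lambda>0$ and small real $\eta,\mu$, put
$$L=L_0+\eta L_1+\mu P_{10},$$
$$L_0=-\sum_{k\ge2}P_{k0}-\Lambda\sum_{(k,l)\in F}P_{kl},\qquad L_1=P_{01}-P_{11}-P_{02}+P_{12}.$$
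We evaluate these at $V(\theta,X)$. Then $L_0$ does not depend on $\theta$. Let $v=-y^HB$, which ranges over the row vectors orthogonal to the first row of $B$. Expanding in $X$ gives
$$\begin{aligned}
L_0&=-\|v\|^2-\Lambda\sum_{l:\,B_{1l}=0}|v_l|^2-\Lambda\beta(X')+O(\|X\|^3),\\
L_1&=\sin2\theta\,\operatorname{Re}(v_1+v_2)+\cos2\theta\;\ell(X')+O(\|X\|^2),\\
P_{10}&=\sin^2\theta+O(\|X\|^2).
\end{aligned}\tag{9}$$
Here $\ell$ is a real linear form and $\beta(X')=\sum_{B_{kl}=0}|(X'B)_{kl}|^2$. By Lemma 4, $\beta$ is positive definite on $\mathcal Z'$. Let $\gamma=\max_{\mathcal Z'}(\ell-\beta)\ge0$ and fix $\Lambda>4\gamma$.

*Step 3: maximization over $X$.* The quadratic part of $L_0$ is negative definite on $\mathcal Z$. Fix $r$ so that $L_0$ is strongly concave on $\|X\|\le r$, and take $\delta$ from Step 1. For small $(\eta,\mu)$, the function $L$ is strongly concave on this ball, uniformly in $\theta$. Its maximizer $\bar X(\theta,\eta,\mu)$ is unique and interior, and it is analytic by the implicit function theorem. By (9), $\bar X=0$ when $\eta=0$. Let $\Phi$ be the maximum value, and let $\bar P=P(V(\theta,\bar X))$.

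The matrix $P(V(\theta,X))$ is unchanged by $\theta\mapsto\theta+\pi$ and by $(\theta,y)\mapsto(-\theta,-y)$. Uniqueness of the maximizer has two consequences.

- The functions $\Phi$ and $\bar P$ are even and $\pi$-periodic in $\theta$. They are therefore analytic functions of $(s,\eta,\mu)$, where $s=\sin^2\theta\in[0,1]$.
- At $\theta=0$ and $\theta=\pi/2$, the maximizer has $y=0$. On $\{y=0\}$ we have $P_{10}=s$ exactly, so at these two angles $\bar X$ does not depend on $\mu$.

At $\eta=0$ we have $\Phi=\mu s$ and $\partial_\eta\Phi=L_1|_{X=0}=0$. Hence
$$\Phi=\mu s+\eta^2\big(\Psi(s)+\varrho(s,\eta,\mu)\big),\qquad\varrho(s,0,0)=0,$$
with $\varrho$ analytic. The coefficient $\Psi$ is the maximum over $\mathcal Z$ of the quadratic part of $L_0$ plus the linear part of $L_1$.

The maximum in $v$ is attained at $v=\frac12\sin2\theta\,(1,1,0,\dots,0)$. Indeed, this vector is optimal without the term in $\Lambda$, it makes that term vanish, and it is orthogonal to the first row of $B$. Therefore
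$$\Psi=\tfrac12\sin^22\theta+\frac\gamma\Lambda\cos^22\theta=2s(1-s)+\frac\gamma\Lambda(1-2s)^2 .$$
In particular $\Psi''\le-2$ and $|\Psi'|\le2$ on $[0,1]$.

*Step 4: the path.* Choose $\eta_0>0$ so small that, for $0\le\eta\le\eta_0$ and $|\mu|\le3\eta_0^2$,
$$|\partial_s\varrho|\le\tfrac12,\qquad|\partial_s^2\varrho|\le\tfrac12,\qquad\partial_\mu\partial_s\Phi>0,\qquad\|e^{\bar X}-\mathrm{Id}\|\le\delta .$$
At $\mu=\pm3\eta_0^2$ we then have $\pm\partial_s\Phi\ge\eta_0^2/2$. For $\eta=\eta_0$, the equation $\partial_s\Phi=0$ thus has a unique solution $\mu(s)$ in this range, which is analytic in $s$. For $\eta=\eta_0$ we also have $\partial_s^2\Phi\le-\eta_0^2$.

Follow $V(\theta,\bar X(\theta,\eta,\mu))$ along three pieces:

1. $\theta=0$ and $\mu=-3\eta_0^2$, while $\eta$ goes from $0$ to $\eta_0$;
2. $\eta=\eta_0$ and $\mu=\mu(\sin^2\theta)$, while $\theta$ goes from $0$ to $\pi/2$;
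3. $\theta=\pi/2$ and $\mu=3\eta_0^2$, while $\eta$ goes from $\eta_0$ to $0$.

The pieces join, because $\bar X$ does not depend on $\mu$ at the two end angles. They form a Lipschitz path from $V_0$ to $R(\pi/2)V_0$.

Fix a point of the path, with parameters $(s_0,\eta,\mu)$. On all three pieces, the derivative bounds give $\Phi(s)\le\Phi(s_0)-\frac12\eta_0^2(s-s_0)^2$ for $s\in[0,1]$. Let $U$ be within $\delta$ of this point, and represent it by (8). Strong concavity in $X$ and the smoothness of $\bar P$ in $s$ give uniform constants $c_1,C_1>0$ such that
$$L(P(U))\le\Phi(s_0)-\tfrac12\eta_0^2(s-s_0)^2-c_1\|X-\bar X(\theta,\eta,\mu)\|^2,$$
$$\|P(U)-\bar P(s_0)\|\le C_1\big(|s-s_0|+\|X-\bar X(\theta,\eta,\mu)\|\big).$$
These two inequalities imply (7), with $A$ the coefficient matrix of $L$. □

### 5.4. Proof of Proposition 4

Let $R_k$ be the quarter turn in the plane $(0,k)$ with $R_k\mathbf e_0=\mathbf e_k$, and let $R_0=\mathrm{Id}$. The matrix $V_0$ is invariant under cyclic shifts of the indices $1,\dots,7$. It is also invariant under transposition combined with negation of these indices modulo 7. Lemma 5 therefore gives exposed paths from $V_0$ to every $R_kV_0$ and to every $V_0R_j^T$.

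Multiplying the second path by $R_k$ and concatenating, we reach $R_kV_0R_j^T$, whose $(k,j)$ entry equals one. Visit these 64 matrices in turn, pausing at each and returning to $V_0$. This gives an exposed loop $U^\star(\omega)$ and disjoint arcs $I_{kj}$ on which $U^\star_{kj}=1$.

The loop is Lipschitz, so its Fourier coefficients are summable and $U^\star\in\mathcal S$. It takes the value $V_0$, so it is not a type-II solution. Let $A(\omega)$, $c$ and $\delta$ be as in (7), with $\delta^2\le1/2$. Put $P^\star=P_{U^\star}$, $M^\star=\int P^\star$ and $\epsilon=c/2$. Choose constants $a_0$ and $a_\infty$ such that
$$a_{kj}(\omega)=A_{kj}(\omega)-2\epsilon M^\star_{kj}+a_0\in[0,a_\infty].$$
With $\chi_{kj}=\mathbf 1_{I_{kj}}/|I_{kj}|$, prescribe
$$k_j(\omega,\omega')=\epsilon+\sum_k\big(a_{kj}(\omega)+a_\infty\chi_{kj}(\omega)\big)\chi_{kj}(\omega').$$
Since the arcs are disjoint, Lemma 3 realizes these kernels with smooth positive trispectra.

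Let $U\in\mathcal S$ satisfy $\|U-U^\star\|_\infty\le\delta$. Put $P=P_U$, $M=\int P$ and $x_i^{kj}=\int\chi_{kj}P_{ij}$. By Lemma 1,
$$\mathcal J(P)=\epsilon\|M\|^2+\sum_{k,j}\sum_i\Big(x_i^{kj}\int a_{kj}P_{ij}+a_\infty(x_i^{kj})^2\Big).$$
For fixed $k$ and $j$, the vector $x^{kj}$ is a probability vector. On $I_{kj}$, column $j$ of $U^\star$ is $\mathbf e_k$, so $u=1-x_k^{kj}\le\delta^2\le1/2$. Hence
$$\sum_ix_i^{kj}\int a_{kj}P_{ij}\le\int a_{kj}P_{kj}+a_\infty u,\qquad\sum_i(x_i^{kj})^2\le(1-u)^2+u^2\le1-u .$$
The terms in $u$ cancel, and we obtain
$$\mathcal J(P)\le\epsilon\|M\|^2+\int\langle a,P\rangle+64\,a_\infty,$$
with equality at $P^\star$. The entries of $P-P^\star$ sum to zero, so $a_0$ drops out on subtraction. By (7) and Jensen's inequality,
$$\mathcal J(P)-\mathcal J(P^\star)\le\int\langle A,P-P^\star\rangle+\epsilon\|M-M^\star\|^2\le-\frac c2\int\|P-P^\star\|^2\le0 .$$
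Thus $U^\star$ is a local maximizer for the uniform norm. □

In this example the slice is adapted to the sources, which are stationary but not ergodic. The assumptions of [1] allow both features. We do not know whether such maximizers exist for $3\le N\le7$, or for the particular slice $\alpha=0$.
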